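\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Frequency Principle in Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency principle says that neural networks fit low frequencies before high ones. For adversarial training, Kim, Kim, Seo and Shin express it as a bound $C\max\{N,d^d\}\eta^{-2s}$ on the part of the loss gradient above frequency $\eta$, where $N$ is the sample size, $d$ the input dimension and $s$ the smoothness of the activation. Their proof takes $2s$ input derivatives of the loss gradient. In this work, we obtain the bound from one application of the Cauchy--Schwarz inequality, because the Gaussian window in the definition already supplies the decay. The argument allows any Lipschitz activation and discontinuous attacks. Its constant is explicit, and for $d\ge 6s$ it is the $L^2$ norm of the pointwise loss gradient. We also show that the published statement needs a qualification: at the original window width, one constant cannot in general serve infinitely many $s$, and in low dimensions it cannot in general serve all datasets.
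\end{abstract}

\section{Introduction}

Neural networks can be misled by small perturbations of their inputs, and a standard defense is to train them on perturbed data \citep{goodfellow,madry}. \citet{kim} observe that such training is slow to fit high frequencies, and they design a phase-shifting method to speed it up. The method rests on the frequency principle (F-principle) \citep{xu,rahaman,luo}, which their main theorem extends to the adversarial setting.

That theorem \citep[Theorem 3.2]{kim} concerns the part $L_{\ge\eta}$ of the training loss carried by frequencies above $\eta$, after smoothing by a Gaussian of width $\eps$. For an activation $\sigma\in W^{s,\infty}(\R)$ and a target $g\in W^{2s,\infty}(\R^d)$, it asserts that $\|\nabla_\theta L-\nabla_\theta L_{\le\eta}\|\approx\|\nabla_\theta L_{\ge\eta}\|$ and
\begin{equation}\label{eq:F}
\|\nabla_\theta L_{\ge\eta}(\theta)\|\le C\max\{N,d^d\}\,\eta^{-2s}\qquad\text{for all }\eta>0,
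\end{equation}
with $C$ independent of $s$ and $\eta$. The width is chosen during the proof to be
\[
\eps_0=\min\{N^{-1/d},1/d\},\qquad\text{so that}\qquad \eps_0^{-d}=\max\{N,d^d\}.
\]

The original proof, which is the only one we know of, looks for the decay in the network. Most of it is spent on the estimate
\begin{equation}\label{eq:old}
\sup_\xi\,(1+\|\xi\|^2)^s\,\|\widehat h(\xi)\|<\infty,
\end{equation}
where $h(x)$ is the parameter gradient of the loss at the input $x$. To this end, the derivatives of $h$ up to order $2s$ are expanded by the Leibniz rule and estimated in three ranges of multi-indices. This uses derivatives of the attack and derivatives of $\sigma$ up to order $2s+1$, which the hypotheses do not provide.

We take the decay from the Gaussian instead. The original proof measures the Gaussian in $L^1$, which costs the whole factor $\eps^{-d}$. Measuring it in $L^2$ costs only $\eps^{-d/2}$, and extracting $\eta^{-2s}$ from its tail costs $s!\,\eps^{-2s}$. Estimate \eqref{eq:old} is then unnecessary, and it is enough to know that $h\in L^2$. Our contributions are as follows:
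\begin{itemize}
\item We prove \eqref{eq:F} for all $d$, $N$ and $s$, with explicit constants and without differentiating in the input (Theorem~\ref{thm:main} and Corollary~\ref{cor}).
\item The same inequality gives a constant independent of the dataset whenever $d\ge4s$, and also in every case where \eqref{eq:old} is true.
\item We identify the forms of the statement that are false (Proposition~\ref{prop}). In particular, at width $\eps_0$ the words ``independent of $s$'' hold on every finite range of $s$, but not on all of $\N$.
\end{itemize}

\section{Background of Adversarial Training}\label{sec:setting}

A network $\T_\theta$ is a finite composition of affine maps, whose entries form the vector $\theta$, and of an activation $\sigma$ applied to each coordinate. An attack is a map $\A(x)=x+\delta(x)$ with $\delta$ bounded and measurable. It is held fixed when we differentiate in $\theta$, and $\delta=0$ gives standard training. For data $x_0,\dots,x_{N-1}\in\R^d$, a measurable target $g$ and a loss function $\ell(z,y)$, the training loss is
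\[
L(\theta)=\frac1N\sum_{j=0}^{N-1}\ell\big(\T_\theta(\A(x_j)),g(x_j)\big).
\]

Like \citet{kim}, we restrict the input to a compact set $\Omega$. Let $\chi:\R^d\to[0,1]$ be a measurable cutoff that vanishes outside $\Omega$ and equals $1$ at the data. It may be the indicator of $\Omega$ or a smooth bump. Put
\[
f_\theta(x)=\chi(x)\,\ell\big(\T_\theta(\A(x)),g(x)\big),\qquad h(x)=\nabla_\theta f_\theta(x).
\]
We also keep their standing conventions, in the following form. First, $\ell$ and $\nabla_z\ell$ are continuous near the closure of $\{(\T_\theta(\A(x)),g(x)):x\in\Omega\}$. This covers the squared error, and the cross-entropy with softmax or with outputs bounded away from zero. Second, $h(x)$ exists for almost every $x$ at the parameter $\theta$ under study. This is automatic if $\sigma\in C^1$, and Section~\ref{sec:proofmain} explains how to do without it.

A constant is called \emph{independent of the dataset} if, with $\sigma,\theta,\ell,g,\A,\chi$ fixed, it works for every $N$ and all data in $\{\chi=1\}$.

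\section{F-principle in Adversarial Training}

We first recall the frequency decomposition of the loss, and then bound its high-frequency part. Complete proofs are in the Supplementary Materials.

\subsection{The loss in the frequency domain}

Write $\widehat u(\xi)=\int e^{-2\pi i x\cdot\xi}u(x)\,dx$. For $\eps,\eta>0$, \citet{kim} define
\begin{equation}\label{eq:def}
L_{\ge\eta}(\theta)=\int_{\|\xi\|\ge\eta}m(\xi)\,e^{-\pi\eps^2\|\xi\|^2}\,\widehat{f_\theta}(\xi)\,d\xi,
\qquad m(\xi)=\frac1N\sum_{j=0}^{N-1}e^{2\pi i x_j\cdot\xi},
\end{equation}
and they define $L_{\le\eta}$ by the same integral over $\|\xi\|\le\eta$. The next statement contains their Theorem 3.1 and the relation ``$\approx$'' in their Theorem 3.2. They assume continuity for these as well.

\begin{thm}\label{thm:rep}
Let $\sigma$ be locally Lipschitz and $g$ bounded. If $f_\theta$ is continuous at each $x_j$, then $L_{\le\eta}+L_{\ge\eta}\to L$ as $\eps\to0$. If $h$ is defined and continuous at each $x_j$, then
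\[
\lim_{\eps\to0}\ \sup_{\eta>0}\ \big\|(\nabla_\theta L-\nabla_\theta L_{\le\eta})-\nabla_\theta L_{\ge\eta}\big\|=0.
\]
\end{thm}

\subsection{Bounding the high-frequency gradient}

For $r\ge0$, let
\[
B_r=\sup_{\eta>0}\ \eta^r\,\|\widehat h\|_{L^2(\|\xi\|\ge\eta)}.
\]
The main case is $r=0$, where $B_0=\|h\|_{L^2}$ by Plancherel's theorem. Positive $r$ serves only to improve the constant when $d<4s$.

\begin{thm}\label{thm:main}
Let $\sigma$ be locally Lipschitz and $g$ bounded. Then $\|h\|_{L^2}<\infty$, and for all $\eps,\eta>0$, $s\in\N$ and $0\le r\le 2s$,
\begin{equation}\label{eq:main}
\|\nabla_\theta L_{\ge\eta}(\theta)\|\le s!\,B_r\,\eps^{\,r-2s-d/2}\,\eta^{-2s}.
\end{equation}
\end{thm}

These hypotheses follow from $\sigma\in W^{s,\infty}(\R)$ and $g\in W^{2s,\infty}(\R^d)$ for any $s\ge1$. Substituting the width gives the theorem of \citet{kim}.

\begin{cor}\label{cor}
Let $\sigma$ be locally Lipschitz and $g$ bounded, and let $d$ and $N$ be arbitrary.
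\begin{enumerate}
\item[(a)] At $\eps=\eps_0$, for every $S\in\N$, the bound \eqref{eq:F} holds for all $s\le S$ with the single constant $C=S!\,\eps_0^{\,d/2-2S}\|h\|_{L^2}$. If $d\ge6S$, it holds with $C=\|h\|_{L^2}$.
\item[(b)] At $\eps=\eps_0$, it also holds with $C=s!\,B_r$, where $r=\max\{0,2s-d/2\}$. This constant is independent of the dataset, and it is finite if $d\ge4s$. For $d<4s$, it is finite if $\sigma',g,\A,\chi,\nabla_z\ell$ are locally in $W^{\lceil r\rceil,\infty}$, and also whenever \eqref{eq:old} holds.
\item[(c)] At the width $\eps_s=\max\{\eps_0,(s!\,\eps_0^d)^{2/(d+4s)}\}$, it holds for every $s\in\N$ with $C=\|h\|_{L^2}$, which is independent of $s$, $\eta$ and the dataset. We have $\eps_s=\eps_0$ if $d\ge6s$, and $\eps_s\to0$ as $N\to\infty$ for fixed $d,s$.
\end{enumerate}
\end{cor}

For activations of finite smoothness, such as ReLU and ELU, part (a) gives one constant for all admissible $s$. For $\tanh$ and sigmoid with a smooth attack, cutoff and loss, and with $g\in W^{2s,\infty}$, part (b) gives a constant independent of the dataset in every dimension. For CIFAR-10, where $d=3072$, the constant $\|h\|_{L^2}$ works at the original width for all $s\le512$, even with ReLU and a discontinuous sign-gradient attack.

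The proof also affects how \eqref{eq:F} should be read. For $d\ge4s$ it applies to any square-integrable $h$. In that range the exponent $2s$ reflects the Gaussian window and does not distinguish smooth activations from rough ones.

\section{Limits on the Constant}

Corollary~\ref{cor}(a) uses a finite range of $s$, and part (b) has a further condition in low dimensions. Neither restriction can be dropped. The following proposition is not used in the proofs of the results above.

\begin{prop}\label{prop}
Let $\eps=\eps_0$.
\begin{enumerate}
\item[(a)] If $\int h\ne0$, then no single $C$ satisfies \eqref{eq:F} for all $s\in\N$, even on a fixed dataset. This occurs for a $\tanh$ network with $g=0$, which meets the hypotheses of \citet{kim} for every $s$.
\item[(b)] For $d=s=1$ there is a ReLU network, with $g=0$, $\delta=0$ and smooth $\chi$, for which no $C$ independent of the dataset satisfies \eqref{eq:F}.
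\item[(c)] For fixed $d$ and $s$, the conditions $\sigma\in W^{s,\infty}(\R)$ and $g\in W^{2s,\infty}(\R^d)$ guarantee, for each attack, a constant independent of the dataset if and only if $d\ge4s-1$.
\end{enumerate}
\end{prop}

Part (a) refutes the most literal reading of the published statement. Parts (b) and (c) concern independence of $N$, which that statement suggests but does not explicitly claim.

\section{Related Work}

\subsection{F-principle in Standard and Adversarial Training}

\citet{xu} and \citet{rahaman} explain the F-principle through the Fourier decay of $\tanh$ and ReLU networks. \citet{luo} treat general deep networks and population losses by converting Sobolev regularity into decay, also with the help of Plancherel's theorem and Cauchy--Schwarz. We borrow from them the explicit cutoff and the observation that local regularity passes through the layers. Later versions cover manifolds and quantum models \citep{lu} and linear approximation classes \citep{wang}. These results concern quantities other than \eqref{eq:def}. The decomposition \eqref{eq:def}, the width $\eps_0$ and the bound \eqref{eq:F} are due to \citet{kim}.

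\subsection{Gaussian Smoothing}

Our tools are classical. Theorem~\ref{thm:rep} is Gauss--Weierstrass summability \citep[Chapter I]{sw}, and Theorem~\ref{thm:main} adapts the usual $L^2\to L^\infty$ smoothing estimate for the heat kernel. The suppression of high frequencies by a Gaussian also underlies the filtering method of \citet{xu}. Proposition~\ref{prop}(c) follows the familiar argument that combines Lebesgue constants with uniform boundedness. What we add is the observation that the smoothing estimate alone yields \eqref{eq:F}, together with the limits on its constant.

\section{Conclusion}

We have derived the F-principle bound for adversarial training from the square-integrability of the loss gradient and the tail of a Gaussian. This removes the higher derivatives, the Leibniz expansion and the case analysis from the proof, and it makes the dependence of the constant explicit. Since the bound in high dimensions holds for every Lipschitz activation, a comparison between activations there will need a finer estimate.

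\section{Supplementary Materials}

\subsection{Proofs of Theorems \ref{thm:rep} and \ref{thm:main} and Corollary \ref{cor}}

\subsubsection{Preliminaries}

The map $(\theta,z)\mapsto\T_\theta(z)$ is a composition of locally Lipschitz maps, and $\A(\Omega)$ is bounded. By the convention on $\ell$, the function $f_\theta$ is therefore bounded, and there is $\Lambda<\infty$ such that
\begin{equation}\label{eq:lip}
|f_{\theta'}(x)-f_\theta(x)|\le\Lambda\,\|\theta'-\theta\|\,\mathbf 1_\Omega(x)
\qquad\text{for all $x$ and all $\theta'$ near $\theta$.}
\end{equation}
Hence $\|h\|\le\Lambda\mathbf 1_\Omega$, and $h\in L^1\cap L^2$. By \eqref{eq:lip} and dominated convergence, $h$ is also the derivative of $\theta\mapsto f_\theta$ as a map into $L^1$. Since \eqref{eq:def} is a bounded linear functional of $f_\theta\in L^1$,
\begin{equation}\label{eq:grad}
\nabla_\theta L_{\ge\eta}(\theta)=\int_{\|\xi\|\ge\eta}m(\xi)\,e^{-\pi\eps^2\|\xi\|^2}\,\widehat h(\xi)\,d\xi,
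\end{equation}
and likewise for $L_{\le\eta}$.

\subsubsection{Proof of Theorem \ref{thm:rep}}

Let $u$ be $f_\theta$ or $h$. The function $e^{-\pi\|z\|^2}$ is its own Fourier transform and has integral $1$. By Fubini's theorem,
\begin{equation}\label{eq:gauss}
\int_{\R^d}m(\xi)\,e^{-\pi\eps^2\|\xi\|^2}\,\widehat u(\xi)\,d\xi
=\frac1N\sum_{j=0}^{N-1}\int_{\R^d}u(x_j-\eps z)\,e^{-\pi\|z\|^2}\,dz.
\end{equation}
For every $\eta$, the left side is $L_{\le\eta}+L_{\ge\eta}$ or its gradient. By dominated convergence, the right side tends to $\frac1N\sum_j u(x_j)$, which is $L$ or $\nabla_\theta L$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

In \eqref{eq:grad} we have $|m|\le1$. Split the Gaussian into two equal factors and bound one of them by $e^{-\pi\eps^2\eta^2/2}\le e^{-\eps^2\eta^2}$. The other has $L^2$ norm $\eps^{-d/2}$, so Cauchy--Schwarz gives
\[
\|\nabla_\theta L_{\ge\eta}(\theta)\|
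\le e^{-\eps^2\eta^2}\int_{\|\xi\|\ge\eta}e^{-\pi\eps^2\|\xi\|^2/2}\,\|\widehat h(\xi)\|\,d\xi
\le e^{-\eps^2\eta^2}\,\eps^{-d/2}\,B_r\,\eta^{-r}.
\]
For $t>0$ we have $t^{s-r/2}\le\max\{1,t^s\}\le s!\,e^t$. Taking $t=\eps^2\eta^2$ yields $e^{-\eps^2\eta^2}\le s!\,(\eps\eta)^{r-2s}$, and \eqref{eq:main} follows. \qed

\paragraph{Parameters at which the gradient does not exist.}
The same lines apply with $(f_{\theta'}-f_\theta)/\|\theta'-\theta\|$ in place of $h$. By \eqref{eq:lip}, the difference quotients of $L_{\ge\eta}$ at $\theta$ then satisfy \eqref{eq:main} with $r=0$ and with $\Lambda|\Omega|^{1/2}$ in place of $B_0$. This needs no differentiability in $\theta$.

\subsubsection{Proof of Corollary \ref{cor}}

Recall that $\eps_0\le1/d\le1$ and $\eps_0^{-d}=\max\{N,d^d\}$.

(a) With $r=0$, \eqref{eq:main} is \eqref{eq:F} with $C=s!\,\eps_0^{\,d/2-2s}\|h\|_{L^2}$, which is nondecreasing in $s$. If $d\ge6s$, then $s!\le d^s\le\eps_0^{-s}$, so
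\begin{equation}\label{eq:six}
s!\,\eps_0^{\,d/2-2s}\le\eps_0^{\,d/2-3s}\le1.
\end{equation}

(b) For this $r$, the exponent of $\eps$ in \eqref{eq:main} is at least $-d$, which gives \eqref{eq:F}. If $d\ge4s$, then $B_r=\|h\|_{L^2}$. Now let $d<4s$ and $k=\lceil r\rceil\ge1$. The function $h$ has compact support and is built from $\sigma,\sigma',g,\A,\chi,\nabla_z\ell$ by sums, products and compositions. These operations preserve $W^{k,\infty}_{\rm loc}=C^{k-1,1}_{\rm loc}$. Under the first condition, therefore, $h\in W^{k,2}(\R^d)$ and $B_r\le\big\|\,\|\xi\|^r\,\widehat h\,\big\|_{L^2}<\infty$. Under \eqref{eq:old}, $B_r$ is finite because $\int_{\|\xi\|\ge\eta}\|\xi\|^{-4s}d\xi$ is a constant multiple of $\eta^{d-4s}=\eta^{-2r}$.

(c) By the definition of $\eps_s$, we have $s!\,\eps_s^{-2s-d/2}\le\eps_0^{-d}$. Apply \eqref{eq:main} with $r=0$. The equality $\eps_s=\eps_0$ for $d\ge6s$ follows from \eqref{eq:six}, and $\eps_s\to0$ because $\eps_0\to0$. \qed

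\subsection{Proof of Proposition \ref{prop}}

All the examples use the network $\T_\theta(x)=a\,\sigma(w\cdot x+b)+c$, the squared error and $g=0$. We take $\Omega$ to be the closed ball of radius $2$ about the origin, and $\chi$ to be smooth and equal to $1$ on the unit ball.

\paragraph{Part (a).}
In polar coordinates, \eqref{eq:grad} reads
\[
\nabla_\theta L_{\ge\eta}=\int_\eta^\infty e^{-\pi\eps^2\rho^2}\rho^{d-1}\phi(\rho)\,d\rho,
\qquad \phi(\rho)=\int_{\mathbb S^{d-1}}m(\rho\omega)\,\widehat h(\rho\omega)\,d\omega.
\]
The function $\phi$ is entire because $h$ has compact support, and $\phi(0)=|\mathbb S^{d-1}|\int h\ne0$. If one $C$ served all $s$, then letting $s\to\infty$ would give $\nabla_\theta L_{\ge\eta}=0$ for all $\eta>1$. Then $\phi$ would vanish on $(1,\infty)$, and hence everywhere, a contradiction. For $\sigma=\tanh$ and $c>|a|$, the component $\partial_cf_\theta=2\chi\cdot(\T_\theta\circ\A)$ of $h$ has positive integral.

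\paragraph{Part (b).}
Take $\sigma(t)=\max\{t,0\}$ and $(a,w,b,c)=(1,1,0,1)$. Capping $\sigma$ at $6$ puts it in $W^{1,\infty}(\R)$ and changes nothing below. The component $u=\partial_bf_\theta=2\chi(x)(1+x)\mathbf 1_{x>0}$ jumps by $2$ at the origin. It has bounded variation, so $V=\sup_\xi|\xi\,\widehat u(\xi)|$ is finite.

Here $\eps_0=1/N$. Take $\eta=N^{2/3}$ and compare the two datasets $x_j^\pm=\pm(1+j/N)N^{-3/4}$ as $N\to\infty$. By \eqref{eq:gauss}, $\partial_b(L_{\le\eta}+L_{\ge\eta})$ tends to $2$ on the positive dataset and to $0$ on the negative one. Since $|x_j^+-x_j^-|\le4N^{-3/4}$, the two values of $\partial_bL_{\le\eta}$ differ by at most
\[
\int_{-\eta}^{\eta}8\pi N^{-3/4}\,|\xi\,\widehat u(\xi)|\,d\xi\le16\pi VN^{-1/12}\longrightarrow0.
\]
Thus $|\partial_bL_{\ge\eta}|\ge1-o(1)$ on one of the two datasets, whereas \eqref{eq:F} would bound it by $CN^{-1/3}$.

\paragraph{Part (c).}
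Let $D_\rho(x)=\rho^dD_1(\rho x)$ be the inverse Fourier transform of the indicator of $\{\|\xi\|\le\rho\}$. The function $D_1$ is bounded, and its classical asymptotics \citep[Chapter IV]{sw} are
\begin{equation}\label{eq:bessel}
D_1(x)=\frac{J_{d/2}(2\pi\|x\|)}{\|x\|^{d/2}}
=\frac{\cos\big(2\pi\|x\|-(d+1)\pi/4\big)+O(\|x\|^{-1})}{\pi\,\|x\|^{(d+1)/2}}
\qquad(\|x\|\to\infty).
\end{equation}
Inserting $e^{-\pi\eps^2\|\xi\|^2}=\int_{\eps\|\xi\|}^\infty2\pi te^{-\pi t^2}dt$ into \eqref{eq:grad} gives
\[
\nabla_\theta L_{\ge\eta}=\frac1N\sum_{j=0}^{N-1}(K_{\eps,\eta}*h)(x_j),
\qquad K_{\eps,\eta}=\int_{\eps\eta}^\infty(D_{t/\eps}-D_\eta)\,2\pi te^{-\pi t^2}\,dt.
\]
Below, the constants implied by $\lesssim$ do not depend on $\eps$, $\eta$ or the dataset.

Suppose $d\ge4s-1$, so that $d\ge3$. By \eqref{eq:bessel}, the integral of $|D_\rho|$ over $\{\|x\|\le\operatorname{diam}\Omega\}$ is $\lesssim\rho^{(d-1)/2}$ for all $\rho>0$. Using $\|h\|\le\Lambda\mathbf 1_\Omega$ and $\eta\le t/\eps$, we obtain
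\[
\|\nabla_\theta L_{\ge\eta}\|\lesssim\int_{\eps\eta}^\infty\Big(\frac t\eps\Big)^{(d-1)/2}\Big(\frac t{\eps\eta}\Big)^{2s}te^{-\pi t^2}dt
\lesssim\eps^{-2s-(d-1)/2}\eta^{-2s}\le\eps^{-d}\eta^{-2s}.
\]

Conversely, suppose that each attack admits a constant independent of the dataset. Take $\sigma=\tanh$ and $(a,w,b,c)=(1,e_1,0,0)$. For every continuous $v$ on $\Omega$ with small supremum norm, there is a small continuous $\delta$ parallel to $e_1$ such that $\T_\theta(\A(x))=\tanh(e_1\cdot x)+v(x)$ on $\Omega$. Then $\partial_cf_\theta=2\chi(x)(\tanh(e_1\cdot x)+v(x))$. Apply \eqref{eq:F} with $\eta=1/\eps_0$, let all data points tend to $0$, and subtract the case $v=0$. Since the kernel is even, this gives
\[
\sup_N\ \eps_0^{\,d-2s}\,\Big|\int K_{\eps_0,1/\eps_0}\,\chi\,v\,dx\Big|<\infty.
\]
By scaling, this holds for every continuous $v$. The uniform boundedness principle and the identity $K_{\eps,1/\eps}(x)=\eps^{-d}K_{1,1}(x/\eps)$ now give
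\begin{equation}\label{eq:ub}
\int_{\|x\|\le1/\eps_0}|K_{1,1}(x)|\,dx\lesssim\eps_0^{\,2s-d}.
\end{equation}
On the other hand, \eqref{eq:bessel} and the Riemann--Lebesgue lemma show that
\[
K_{1,1}(x)=-e^{-\pi}D_1(x)+\int_1^\infty t^dD_1(tx)\,2\pi te^{-\pi t^2}dt
=-e^{-\pi}D_1(x)+o\big(\|x\|^{-(d+1)/2}\big).
\]
For large $N$, the left side of \eqref{eq:ub} is therefore at least a positive multiple of $\eps_0^{-(d-1)/2}$. Letting $N\to\infty$ forces $(d-1)/2\le d-2s$, that is, $d\ge4s-1$. \qed

\end{document}
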